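\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}_T^\gamma}
\newcommand{\rf}{\hat a^*}

\title{Learning from a Bandit Learner by Counting Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{iLITE} procedure of Petriconi, Menet and Vernade reconstructs a
bandit learner's internal gap estimates from approximate sampling
probabilities. We give a simpler proof of their main error bound. The original
proof tracks how fast the posterior variance of the most-pulled arm decays. We
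show that this analysis can be omitted: errors are only charged on rounds in
which another arm is pulled, and the bound already pays one unit for each such
round. What remains is a self-contained argument with three displayed
inequalities. It gives a smaller bound under a weaker hypothesis, and a few
more lines give the guarantees for batched and misspecified learners.
\end{abstract}

\section{Introduction}
Suppose that a new colleague is working out which dish in the canteen is best,
and that you try to guess from their orders how each dish compares, in their
mind, with the one they order most. On days when they take that favourite, you
have nothing to guess. Your mistakes can only accumulate on the other days, so
the first thing to do is to count those days.

\citet{petriconi2026} formalize this guessing problem as a bandit version of
\emph{learning from a learner} \citep{jacq2019}. They introduce a class of
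randomized learners, $v$-LITE Sampling, and an inversion procedure,
\texttt{iLITE}. Their main theorem (in their Section~4.2.1) states that if the
sampling probabilities are known up to an error $\eta$, with
$0<2\eta<\gamma\le1/2$, then the inversion error satisfies
\begin{equation}\label{eq:original}
\Err\le c_{\gamma-2\eta}\,\eta
\left(\frac{(\alpha\sqrt2+1)\sqrt{\gamma_T}+2\alpha}{\sqrt T}
+\frac{t^*+1}{T}\right).
\end{equation}
Here $\gamma$ is a relevance threshold, $c_{\gamma-2\eta}$ a Lipschitz
constant, $\alpha^2$ the noise variance, $\gamma_T$ the maximal information
gain, and $t^*$ the number of rounds not spent on the most-pulled arm, which is
called the reference arm. Full definitions follow below.

Our first contribution is a simpler proof of \eqref{eq:original}. The error in
one round is controlled by two posterior standard deviations, those of the
played arm and of the reference arm. The original proof sums the second over
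all $T$ rounds, and must therefore show that it decays. We sum it only over the
rounds that enter $\Err$. There are at most $t^*$ of them and each term is at
most one, so the sum is at most $t^*$. Nothing else about the reference arm's
variance is needed, and the terms $2\alpha/\sqrt T$ and $1/T$ disappear
(Theorem~\ref{thm:main}).

Our second contribution is to carry this argument over to the other two
inversion theorems of \citet{petriconi2026}. The count does not depend on when
the learner updates or on how it selects arms, so batched play
(Theorem~\ref{thm:batch}) and misspecified policies
(Theorem~\ref{thm:family}) each require changing a single step. All proofs are
in Appendix~\ref{app:proofs}, and none invokes a lemma of the original paper.

\section{Preliminaries}
A learner, also called the demonstrator, faces $K$ arms with mean rewards
$\theta=(\theta_a)_{a\in[K]}$. In round $t\in[T]$ it pulls an arm $a_t$ and
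receives $r_t$, the sum of $\theta_{a_t}$ and independent
$\mathcal N(0,\alpha^2)$ noise, where $\alpha>0$. We write $\mathcal F_t$ for
the history and $N_a(t)$ for the number of pulls of arm $a$ after $t$ rounds.

\subsection{Gaussian beliefs and information gain}
The learner's prior is $\mathcal N(\mu_0,\Sigma_0)$. Arms may be correlated.
As in the original theorem, we assume throughout that $[\Sigma_0]_{a,a}\le1$
for all $a$. The posterior before round $t$ is $\mathcal N(\mu_t,\Sigma_t)$,
where
\begin{equation}\label{eq:cov}
\Sigma_t=\Big(\Sigma_0^{-1}
+\alpha^{-2}\operatorname{diag}\big(N_a(t-1)\big)_{a\in[K]}\Big)^{-1}
\preceq\Sigma_0 .
\end{equation}
Hence the standard deviations $\sigma_{a,t}:=\sqrt{[\Sigma_t]_{a,a}}$ are
functions of the past actions alone, and $\sigma_{a,t}\le1$.

For a deterministic design $x\in[K]^T$, let $Y^x_t=\theta_{x_t}+\xi_t$, where
$\theta$ is drawn from the prior and the $\xi_t$ are independent
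$\mathcal N(0,\alpha^2)$ variables, independent of $\theta$. The \emph{maximal
information gain} \citep{srinivas2010} is
\begin{equation}\label{eq:gain}
\gamma_T:=\max_{x\in[K]^T}I(Y^x;\theta),\qquad
I(Y^x;\theta)=h(Y^x)-h(Y^x\mid\theta).
\end{equation}
About the differential entropy $h$ we use only the chain rule and the formula
$h(\mathcal N(\mu,S))=\frac12\ln\det(2\pi eS)$.

\subsection{LITE sampling}
Fix a strictly increasing, continuously differentiable CDF
$v:\mathbb R\to(0,1)$. The following learner is built on the LITE estimator of
\citet{menet2025lite}.

\begin{definition}[$v$-LS; \citealp{petriconi2026}]
In round $t$, $v$-LITE Sampling draws $a_t$ from the distribution
\begin{equation}\label{eq:q}
q_{a,t}:=v\Big(\frac{\mu_{a,t}-\kappa_t}{\sigma_{a,t}}\Big),\qquad a\in[K],
\end{equation}
where $\kappa_t$ is chosen so that these numbers sum to one.
\end{definition}

The sensitivity of $v^{-1}$ away from $0$ and $1$ is measured by
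\[
c_\beta:=\sup_{u\in[\beta,1-\beta]}|(v^{-1})'(u)|,\qquad 0<\beta\le1/2 .
\]
This is nonincreasing in $\beta$. We take it to be finite wherever it appears
in a bound, which is automatic if $v'>0$.

\section{Problem Formulation}
A demonstrator $\A$ draws $a_t$ from a distribution $p_t$ determined by
$\mathcal F_{t-1}$. An observer knows $v$, $\Sigma_0$ and $\alpha$, sees the
actions, and has an estimate of each $p_t$. The rewards stay hidden.

\paragraph{Objective.}
We use the objective of \citet{petriconi2026}. The reference arm $\rf$ is any
maximizer of $N_a(T)$, and $t^*:=T-N_{\rf}(T)$. The observer wants to recover
$\Delta^{\A}_{a,t}$, the demonstrator's mean estimate for $\rf$ minus its mean
estimate for $a$ in round $t$. For $v$-LS, we have $p_t=q_t$ and this gap is
$\Delta^{LS}_{a,t}:=\mu_{\rf,t}-\mu_{a,t}$.

\begin{definition}[Relevant rounds and inversion error]
Given $\gamma\in(0,1/2]$ and reconstructed gaps $\hat\Delta_{a,t}$, put
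\[
M_T^\gamma:=\{t\in[T]:a_t\ne\rf,\ p_{a_t,t}\ge\gamma,\ p_{\rf,t}\ge\gamma\},
\qquad
\Err:=\frac1T\sum_{t\in M_T^\gamma}
\big|\hat\Delta_{a_t,t}-\Delta^{\A}_{a_t,t}\big| .
\]
\end{definition}

We write $m:=|M_T^\gamma|$. Since $a_t\ne\rf$ on every relevant round,
\begin{equation}\label{eq:count}
m\le t^*\le T .
\end{equation}

\paragraph{Related work.}
\citet{guo2022} estimate the true mean rewards from the actions of a known
algorithm, and \citet{huyuk2022} infer an agent's changing beliefs in
contextual bandits. The closest work is \citet{petriconi2026}, whose
Appendix~C contains the only earlier proof of \eqref{eq:original} that we know
of. The model, the estimator and the one-round Lipschitz estimate (their
Lemma~4.1) are theirs. Bounding a sum of posterior variances by the information
gain is the argument of \citet[Lemmas~5.3 and~5.4]{srinivas2010}, which
\citet{petriconi2026} take from \citet{menet2025ts} and extend to batches;
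see \citet{han2020} for related trace bounds in batched linear bandits. We
rederive what we need of it from the inequality $\ln(1+u)\ge2u/(2+u)$, which
the original proof uses at its end to tidy a constant. The additional
Proposition~\ref{prop:mean} compares the uncertainty of a likely arm with the
expected uncertainty of the played arm, a device used by
\citet{agrawal2013} for Thompson sampling.

\section{\texttt{iLITE}: Bounding the Error by Counting}\label{sec:ilite}

\subsection{Inversion with exact probabilities}
Solving \eqref{eq:q} for $\mu_{a,t}$ and taking a difference eliminates
$\kappa_t$:
\begin{equation}\label{eq:exact}
\Delta^{LS}_{a,t}
=\sigma_{\rf,t}\,v^{-1}(q_{\rf,t})-\sigma_{a,t}\,v^{-1}(q_{a,t}).
\end{equation}
By \eqref{eq:cov}, an observer who knows $q_t$ can evaluate the right-hand
side.

\subsection{Approximate inversion}\label{sec:approx}
Given estimates $\hat q_t$ and a threshold $\rho>0$, \texttt{iLITE} returns
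\begin{equation}\label{eq:plugin}
\hat\Delta_{a_t,t}
:=\sigma_{\rf,t}\,v^{-1}(\hat q_{\rf,t})
-\sigma_{a_t,t}\,v^{-1}(\hat q_{a_t,t})
\end{equation}
in each round with $a_t\ne\rf$ and $\hat q_{a_t,t},\hat q_{\rf,t}\ge\rho$. We
consider in turn errors in the probabilities and errors in the model of the
learner.

\subsubsection{Estimated probabilities}
Let $\G_\eta$ be the event that $|\hat q_{a,t}-q_{a,t}|\le\eta$ for all $a$
and $t$, and run \texttt{iLITE} with the original threshold
$\rho=\gamma-\eta$.

\begin{theorem}\label{thm:main}
Let $\A$ be $v$-LS and let $0<\eta<\gamma\le1/2$. For every trajectory in
$\G_\eta$, \texttt{iLITE} returns an estimate on all relevant rounds, and
\begin{equation}\label{eq:main}
\Err\le c_{\gamma-\eta}\,\eta\;
\frac{m+\sqrt{(2\alpha^2+1)\,m\,\gamma_T}}{T}.
\end{equation}
In particular, \eqref{eq:original} holds on $\G_\eta$ whenever $2\eta<\gamma$.
\end{theorem}

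It is worth listing what the proof no longer contains. To handle the reference
arm, the original argument
\begin{enumerate}
\item bounds its standard deviation under the correlated posterior by
$\alpha/\sqrt{N_{\rf}(t-1)}$;
\item bounds its number of pulls from below by $t-1-t^*$;
\item splits the horizon at round $t^*+1$; and
\item compares the remaining sum with an integral.
\end{enumerate}
The outcome is $t^*+1+2\alpha\sqrt T$. All four steps are replaced by
$\sum_{t\in M_T^\gamma}\sigma_{\rf,t}\le m\le t^*$. We also do not enlarge the
sum to an empirical set of relevant rounds, which is why $\eta$ replaces
$2\eta$, and we skip the concavity step in the variance bound. The information
gain itself has to stay: Appendix~\ref{app:example} gives a four-round example
in which \eqref{eq:original} fails without that term.

Since the bound holds on each trajectory, the original high-probability and
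expectation statements follow at once. The rate can also improve. If $\G_\eta$
holds almost surely and both $\E[t^*]$ and $\gamma_T$ are $O(\log T)$, then
\eqref{eq:count}, \eqref{eq:main} and Jensen's inequality give
$\E[\Err]=O(\log T/T)$, whereas the right-hand side of \eqref{eq:original} is
at least of order $T^{-1/2}$. In expectation one can even dispense with $t^*$,
and thus with any regret guarantee for $v$-LS. The next statement is a
by-product and is not used elsewhere.

\begin{proposition}\label{prop:mean}
In the setting of Theorem~\ref{thm:main},
\[
\E\big[\Err\,\mathbf 1_{\G_\eta}\big]\le
c_{\gamma-\eta}\,\eta\sqrt{\frac{2(2\alpha^2+1)}{\gamma}\cdot
\frac{\gamma_T}{T}} .
\]
\end{proposition}

\paragraph{Batched play.}
Let $T=nB$. Batched $v$-LS updates its posterior after every $n$ rounds and
draws the actions within a batch independently from the same distribution
\eqref{eq:q}. Here $\mu_{a,t}$ and $\sigma_{a,t}$ refer to the posterior at the
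start of the batch containing $t$. The observer takes for $\hat q_t$ the action
frequencies in that batch.

\begin{theorem}\label{thm:batch}
Let $\A$ be batched $v$-LS, let $\delta\in(0,1)$, and suppose that
$\eta:=\sqrt{\ln(2KB/\delta)/(2n)}<\gamma\le1/2$. Then
$\mathbb P(\G_\eta)\ge1-\delta$, and on $\G_\eta$,
\[
\Err\le c_{\gamma-\eta}\,\eta\;
\frac{m+\sqrt{(2\alpha^2+n)\,m\,\gamma_T}}{T}
\le c_{\gamma-\eta}\,\eta
\left(\frac{(\alpha\sqrt2+\sqrt n)\sqrt{\gamma_T}}{\sqrt T}
+\frac{t^*}{T}\right).
\]
\end{theorem}

This implies the batched theorem of \citet{petriconi2026}, which has the
constant $c_{\gamma-2\eta}$ and the further terms
$2\alpha/\sqrt T+n(1+\min\{1,\alpha\})/T$ inside the parentheses. Their
$\gamma_B$ is a maximum over all designs of $B$ batches of $n$ pulls, so it
equals our $\gamma_T$.

\subsubsection{Misspecified demonstrators}
Now let $\A$ be arbitrary, and compute $q_t$, $\sigma_{a,t}$ and
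$\Delta^{LS}_{a,t}$ by giving the history of $\A$ to unbatched $v$-LS.
Following \citet{petriconi2026}, we say that $\A$ is in the
\emph{$(\varepsilon,\tilde\varepsilon)$-LS family} if almost surely, for all
$a$ and $t$,
\[
|p_{a,t}-q_{a,t}|\le\varepsilon
\qquad\text{and}\qquad
|\Delta^{LS}_{a_t,t}-\Delta^{\A}_{a_t,t}|\le\tilde\varepsilon .
\]

\begin{theorem}\label{thm:family}
Let $\A$ be in the $(\varepsilon,\tilde\varepsilon)$-LS family, let
$\eta\ge0$, and suppose that $\max\{\varepsilon,\eta\}<\gamma\le1/2$. Run
\texttt{iLITE} on inputs $\hat p_t$ with any threshold
$\rho\in(0,\gamma-\eta]$. Almost surely on the event that
$|\hat p_{a,t}-p_{a,t}|\le\eta$ for all $a$ and $t$,
\[
\Err\le c_{\gamma-\max\{\varepsilon,\eta\}}\,(\varepsilon+\eta)\,
\frac{m+\sqrt{(2\alpha^2+1)\,m\,\gamma_T}}{T}
+\tilde\varepsilon\,\frac mT .
\]
\end{theorem}

The original guarantee for this family concerns exact inputs $\hat p_t=p_t$
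and $2\varepsilon<\gamma$. It is the right-hand side of \eqref{eq:original}
with $\varepsilon$ in place of $\eta$, plus $\tilde\varepsilon$, and it follows
from the case $\eta=0$ and \eqref{eq:count}.

\section{Conclusion}
The three inversion guarantees for \texttt{iLITE} follow from the mean value
theorem, the chain rule for entropy, the Cauchy--Schwarz inequality and a count
of the relevant rounds. How quickly the learner becomes certain about its
favourite arm plays no role in them.

\paragraph{Limitations and future work.}
The estimator and the observation model are unchanged. In particular, without
batching we still assume that accurate probability estimates are supplied.
Moreover, $\Err$ is normalized by $T$, so it can be small merely because few
rounds are relevant. Our bounds do not show that the average error on the
relevant rounds tends to zero. Determining when it does would be a natural
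next step.

\appendix

\section{Proofs of Section~\ref{sec:approx}}\label{app:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One round.} Let $t\in M_T^\gamma$. The arms $a_t$ and $\rf$ are distinct
and both have probability at least $\gamma$, so both probabilities lie in
$[\gamma,1-\gamma]$. On $\G_\eta$ their estimates lie in
$[\gamma-\eta,1-\gamma+\eta]$, so \texttt{iLITE} returns an estimate in round
$t$. Subtracting \eqref{eq:exact} from \eqref{eq:plugin} and applying the mean
value theorem gives
\begin{equation}\label{eq:one}
|\hat\Delta_{a_t,t}-\Delta^{LS}_{a_t,t}|
\le c_{\gamma-\eta}\,\eta\,(\sigma_{\rf,t}+\sigma_{a_t,t}).
\end{equation}

\emph{The played arms.} Fix the realized actions, use them as the deterministic
design $x$ in \eqref{eq:gain}, and write $Y=Y^x$. The covariance
\eqref{eq:cov} depends only on the actions, so $Y_t$ given $Y_1,\dots,Y_{t-1}$
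is Gaussian with variance $\alpha^2+\sigma_{a_t,t}^2$. Given $\theta$, the
$Y_t$ are independent Gaussians of variance $\alpha^2$. By the chain rule,
\begin{equation}\label{eq:var}
\gamma_T\ge h(Y)-h(Y\mid\theta)
=\frac12\sum_{t=1}^T\ln\Big(1+\frac{\sigma_{a_t,t}^2}{\alpha^2}\Big)
\ge\sum_{t=1}^T\frac{\sigma_{a_t,t}^2}{2\alpha^2+1}.
\end{equation}
The last step uses $\sigma_{a_t,t}\le1$ and $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$.
(Both sides vanish at $0$, and their derivatives satisfy
$1/(1+u)\ge4/(2+u)^2$.)

\emph{Counting.} Sum \eqref{eq:one} over the $m$ relevant rounds. Using
$\sigma_{\rf,t}\le1$, then Cauchy--Schwarz and \eqref{eq:var},
\begin{equation}\label{eq:sum}
T\Err\le c_{\gamma-\eta}\,\eta\Big(m+\sum_{t\in M_T^\gamma}\sigma_{a_t,t}\Big)
\le c_{\gamma-\eta}\,\eta\Big(m+\sqrt{(2\alpha^2+1)\,m\,\gamma_T}\Big).
\end{equation}
This is \eqref{eq:main}. It implies \eqref{eq:original} because
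$m\le t^*\le T$, $\sqrt{2\alpha^2+1}\le\alpha\sqrt2+1$ and
$c_{\gamma-\eta}\le c_{\gamma-2\eta}$.
\end{proof}

\subsection{The extensions}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
On a relevant round, $a_t$ and $\rf$ are distinct arms of probability at least
$\gamma$, so
\[
(\sigma_{\rf,t}+\sigma_{a_t,t})^2
\le2(\sigma_{\rf,t}^2+\sigma_{a_t,t}^2)\le\frac2\gamma V_t,
\qquad
V_t:=\sum_{a}q_{a,t}\sigma_{a,t}^2=\E[\sigma_{a_t,t}^2\mid\mathcal F_{t-1}].
\]
Note that $V_t$ does not involve $\rf$, which is chosen in hindsight. By
\eqref{eq:one} and Cauchy--Schwarz,
$(\Err\mathbf 1_{\G_\eta})^2\le
(c_{\gamma-\eta}\eta)^2\,\frac2\gamma\cdot\frac1T\sum_{t=1}^TV_t$.
Since \eqref{eq:var} holds on every trajectory,
$\E\sum_tV_t=\E\sum_t\sigma_{a_t,t}^2\le(2\alpha^2+1)\gamma_T$. Take
expectations and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Given the earlier batches, each action frequency is a mean of $n$ independent
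Bernoulli variables. By Hoeffding's inequality it differs from its expectation
by more than $\eta$ with probability at most $2e^{-2n\eta^2}=\delta/(KB)$. A
union bound over arms and batches gives $\mathbb P(\G_\eta)\ge1-\delta$.

In the proof of Theorem~\ref{thm:main}, only \eqref{eq:var} changes. With the
actions fixed, let $S_b$ be the $n\times n$ covariance matrix of
$(\theta_{a_t})_{t\in\text{batch }b}$ given the observations of the earlier
batches. Its diagonal entries are $\sigma_{a_t,t}^2\le1$, so its eigenvalues
$\lambda_{b,1},\dots,\lambda_{b,n}$ lie in $[0,n]$. The observations of batch
$b$ have conditional covariance $\alpha^2I_n+S_b$. The chain rule over batches
and the same logarithmic inequality give
\[
\gamma_T\ge\frac12\sum_{b,i}\ln\Big(1+\frac{\lambda_{b,i}}{\alpha^2}\Big)
\ge\sum_{b,i}\frac{\lambda_{b,i}}{2\alpha^2+n}
=\sum_{t=1}^T\frac{\sigma_{a_t,t}^2}{2\alpha^2+n}.
\]
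Thus \eqref{eq:sum} holds with $2\alpha^2+n$ in place of $2\alpha^2+1$. The
second stated inequality follows from \eqref{eq:count} and
$\sqrt{2\alpha^2+n}\le\alpha\sqrt2+\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Here only \eqref{eq:one} changes. Put
$\beta:=\gamma-\max\{\varepsilon,\eta\}$, and let $t\in M_T^\gamma$ and
$j\in\{a_t,\rf\}$. Then $p_{j,t}\in[\gamma,1-\gamma]$ and
$\hat p_{j,t}\ge\gamma-\eta\ge\rho$, so \texttt{iLITE} returns an estimate.
Both $\hat p_{j,t}$ and $q_{j,t}$ lie in $[\beta,1-\beta]$, and they differ by
at most $\varepsilon+\eta$. The mean value theorem and the triangle inequality
give
\[
|\hat\Delta_{a_t,t}-\Delta^{\A}_{a_t,t}|
\le c_\beta(\varepsilon+\eta)(\sigma_{\rf,t}+\sigma_{a_t,t})
+\tilde\varepsilon .
\]
Inequality \eqref{eq:var} holds for every action sequence, whichever policy
produced it, so we can sum as in \eqref{eq:sum}.
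\end{proof}

\section{The Information Gain Cannot Be Dropped}\label{app:example}
This example is not part of any proof above. Bounding both standard deviations
in \eqref{eq:one} by one gives $\Err\le2c_{\gamma-\eta}\,\eta\,t^*/T$, and one
might hope that counting alone also gives \eqref{eq:original}, where $t^*$ has
coefficient one. We show that \eqref{eq:original} is false with $\gamma_T$
replaced by $0$, so every proof of it needs some lower bound on $\gamma_T$.

Take $K=3$, $T=4$, the prior $\mathcal N(0,I_3)$, the standard normal CDF
$v=\Phi$, and $\alpha=1/10$, $\gamma=1/3$, $\eta=1/100$. With positive
probability, the actions are $(1,2,3,3)$ and $r_1\le0$. Then $\rf=3$ and
$t^*=2$.

In round $1$ all three arms have probability $1/3$. In round $2$ we have
$q_{2,2}=q_{3,2}=\Phi(-\kappa_2)<1/2$, so $\kappa_2>0$. Since $\mu_{1,2}\le0$
and $\sigma_{1,2}\le1$, it follows that $q_{1,2}\le\Phi(-\kappa_2)$, and hence
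$q_{2,2}=q_{3,2}\ge1/3$. Both rounds are therefore relevant, and in both
$\sigma_{a_t,t}=\sigma_{3,t}=1$.

For $t=1,2$, obtain $\hat q_t$ from $q_t$ by moving mass $\eta$ from $a_t$ to
arm $3$, and set $\hat q_t=q_t$ otherwise. Then $\G_\eta$ holds. Since
$(\Phi^{-1})'\ge\sqrt{2\pi}$, we get $T\Err\ge4\sqrt{2\pi}\,\eta$. On the other
hand, $\gamma-2\eta>0.31>\Phi(-1/2)$ gives
$c_{\gamma-2\eta}\le\sqrt{2\pi}\,e^{1/8}$, so
\[
c_{\gamma-2\eta}\,\eta\,\big(2\alpha\sqrt T+t^*+1\big)
\le3.4\,e^{1/8}\sqrt{2\pi}\,\eta<3.9\sqrt{2\pi}\,\eta<T\Err .
\]

\end{document}
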